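# Generalized Linear Bandits: the lower bound by symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zimmert and Szepesvári showed that a generalized linear bandit in dimension $d$ can force regret $\Omega(T^{\frac{d+1}{d+3}})$ when the slope of the link function is not bounded away from zero. Their argument imports a sphere packing theorem and the minimax lower bound for $K$-armed bandits. We give a short, self-contained proof that needs neither. For an odd link, the geometric mean of the likelihoods of $\theta$ and $-\theta$ is explicit at every reward sequence, and the theorem follows from the inequality of arithmetic and geometric means (AM–GM). The proof covers every dimension and horizon, with the absolute constant $1/8$.

## 1 Introduction

In a generalized linear bandit (GLB), an agent repeatedly picks a vector $x$ and receives a noisy reward with mean $\mu(x^\top\theta_*)$. The link function $\mu$ is non-decreasing and the parameter $\theta_*$ is unknown. The optimistic algorithm of Filippi et al. [2] has regret $\tilde{\mathcal O}(\sqrt T)$, but its guarantee is inversely proportional to the smallest slope $c_\mu$ of the link. The main theorem of Zimmert and Szepesvári [1, Theorem 1] shows that some dependence on the link is necessary: over all links with a given maximal slope, the regret can be of order $T^{\frac{d+1}{d+3}}$.

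We reprove this theorem from first principles. The usual difficulty in a bandit lower bound is that the distribution of the chosen arms depends on the parameter. However, once the whole reward sequence is fixed, the arms are fixed too. We therefore work with an inequality that holds for each reward sequence separately, and integrate only at the end.

## 2 Problem setting and existing results

The arm set $\mathcal X$ is a closed subset of the unit ball of $\mathbb R^d$, and $\|\theta_*\|\le 1$. In round $t=1,\dots,T$ the agent chooses $X_t\in\mathcal X$ and observes $R_t=\mu(X_t^\top\theta_*)+\eta_t$. Given the past, the noise $\eta_t$ is centred and $\sigma$-subgaussian. The regret is

$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\mu(x^\top\theta_*)-\mu(X_t^\top\theta_*)\Big).$$

The admissible links are

$$M_k=\{\mu\in C^1([-1,1]) : \dot\mu\ge0,\ \ \mu(1)-\mu(1-z)\le kz\ \text{ for } z\in[0,2]\}.$$

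In [1] the last inequality is printed in reverse, although it is introduced and used as a relaxed Lipschitz condition. Remark 2 covers the printed version too.

The proof in [1] takes a link that vanishes except near $1$. The packing bounds of Shannon [3] and Wyner [4] then supply $K$ well separated arms, and the $K$-armed lower bound [5] finishes the argument. The standard proofs of that bound need the chain rule for relative entropy along the interaction, followed by the Pinsker or Bretagnolle–Huber inequality [6, Chapters 14–15]. We know of no simpler earlier proof of the theorem. Similar flat links underlie the lower bounds for ReLU bandits in [7, 8].

Our ingredients have the following origins.

- The flat link comes from [1], whose Remark 1 notes that it may be made odd. Here oddness is what drives the proof.
- A uniform prior on the sphere is used for related problems in [9, 10]. Lattimore and Hao [9] combine it with a direct change of measure.
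- Comparing two hypotheses through the geometric mean of their densities is the Hellinger form of Le Cam's method [11].
- Cancelling the linear term of a Gaussian likelihood by a sign flip is the classical proof of the inequality for shifts of symmetric sets, usually attributed to Borell [12].

Our contribution is to combine these ideas so that the packing, the reduction to $K$ arms and the entropy calculus all become unnecessary.

## 3 Lower bounds

**Theorem 1.** *Let $d,T\ge1$ be integers and let $k,\sigma>0$. There are a link $\mu\in M_k$ and a finite set $\mathcal X\subset\mathbb R^d$ of unit vectors with the following property. Under independent $\mathcal N(0,\sigma^2)$ noise, for every algorithm there is a unit vector $\theta_*$ such that*

$$\mathbb E[\mathrm{Reg}(T)]\ \ge\ \frac18\min\Big\{kT,\ \ \sigma^{\frac4{d+3}}\,k^{\frac{d-1}{d+3}}\,T^{\frac{d+1}{d+3}}\Big\}.$$

In particular, the expected regret is at least $\frac18\min\{k,\sigma\}\,T^{\frac{d+1}{d+3}}$ for every $T$. Once $T\ge\sigma^2/k^2$, the minimum is its second term, which is the rate in both $k$ and $T$ obtained in [1]. The first term cannot be dropped, since regret never exceeds $2kT$. The algorithm may be randomized and may know $\mu$, $\mathcal X$, $\sigma$ and $T$.

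**Corollary 1.1.** *For $d\ge2$, no regret bound $\tilde{\mathcal O}(\sqrt T)$ with constants depending only on $d,k,\sigma$ holds for all links with $0<\dot\mu\le k$.*

*Proof of Theorem 1.* Dividing the rewards and $k$ by $\sigma$, we may assume $\sigma=1$. Put

$$s=\min\{1,(k^2T)^{-\frac1{d+3}}\},\qquad \mu(z)=\frac{k}{s^2}\,\mathrm{sign}(z)\,\max\Big\{0,\ |z|-1+\frac{s^2}2\Big\}^2 .$$

This link is odd and $C^1$ with $0\le\dot\mu\le k$, so it lies in $M_k$. Its maximum is $\Delta:=\mu(1)=ks^2/4$.

As $x$ ranges over the unit sphere, the open sets $\{\theta:\mu(x^\top\theta)>\frac56\Delta\}$ cover the sphere. Let $\mathcal X$ index a finite subcover. For every unit $\theta$, the best arm then has mean at least $\frac56\Delta$.

Draw $\theta$ from the uniform probability measure $d\theta$ on the sphere. We show that every algorithm earns on average at most $\frac13\Delta$ per round. Its average regret is then at least $\Delta T/2=ks^2T/8$, which is the claimed bound.

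**Step 1: a fixed arm.** Fix a unit vector $x$ and let $U=\sqrt{1-(x^\top\theta)^2}$. The mean $\mu(x^\top\theta)$ vanishes unless $U<s$, and this event has probability at most $s^{d-1}$. For $d=1$ that is trivial. For $d\ge2$, polar coordinates show that $U$ has density proportional to $u^{d-2}/\sqrt{1-u^2}$ on $(0,1)$, and

$$\int_0^s\frac{u^{d-2}\,du}{\sqrt{1-u^2}}=s^{d-1}\int_0^1\frac{v^{d-2}\,dv}{\sqrt{1-s^2v^2}}\le s^{d-1}\int_0^1\frac{v^{d-2}\,dv}{\sqrt{1-v^2}} .$$

Hence

$$\int\mu(x^\top\theta)^2\,d\theta\ \le\ \Delta^2s^{d-1}=\frac{k^2s^{d+3}}{16}\ \le\ \frac1{16T}. \tag{1}$$

**Step 2: pairing $\theta$ with $-\theta$.** By conditioning on its random seed, we may take the algorithm to be deterministic. A reward sequence $r\in\mathbb R^T$ then determines the arms $x_t=x_t(r_1,\dots,r_{t-1})$. Write $m_t=\mu(x_t^\top\theta)$ and let $\varphi$ be the standard normal density. The density of $r$ under $\theta$, and the density of pure noise, are

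$$p_\theta(r)=\prod_{t=1}^T\varphi(r_t-m_t),\qquad p_0(r)=\prod_{t=1}^T\varphi(r_t).$$

With $r$ fixed, replacing $\theta$ by $-\theta$ leaves each $x_t$ unchanged and flips the sign of each $m_t$. Since $\varphi(a-m)\varphi(a+m)=\varphi(a)^2e^{-m^2}$,

$$\sqrt{p_\theta\,p_{-\theta}}=p_0\,\exp\Big(-\frac12\sum_t m_t^2\Big)\ \ge\ p_0\Big(1-\frac12\sum_tm_t^2\Big).$$

Integrate first over $\theta$, applying (1) to the fixed arms $x_1,\dots,x_T$, and then over $r$:

$$\iint\sqrt{p_\theta\,p_{-\theta}}\;d\theta\,dr\ \ge\ \frac{31}{32}. \tag{2}$$

Let $\bar m=\frac1T\sum_tm_t$, so that $|\bar m|\le\Delta$. The average reward per round is $A=\iint\bar m\,p_\theta\,d\theta\,dr$. By the symmetry of $d\theta$, AM–GM and (2),

$$\begin{aligned}
2\Delta-A&=\iint\frac{(2\Delta-\bar m)\,p_\theta+(2\Delta+\bar m)\,p_{-\theta}}2\;d\theta\,dr\\
&\ge\iint\sqrt{4\Delta^2-\bar m^2}\,\sqrt{p_\theta\,p_{-\theta}}\;d\theta\,dr\ \ge\ \frac{31\sqrt3}{32}\,\Delta\ \ge\ \frac53\,\Delta .
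\end{aligned}$$

Thus $A\le\frac13\Delta$. □

*Proof of Corollary 1.1.* Again let $\sigma=1$. The choice of arms and Step 2 apply to any continuous, odd, non-decreasing link that is positive at $1$ and satisfies (1). Take $\nu(z)=\frac12(\mu(z)+cz)$ with $c=\min\{k,1/(4\sqrt T)\}$. Then $c/2\le\dot\nu\le k$, and (1) holds for $\nu$ because $\nu^2\le\frac12(\mu^2+c^2)$. As $\nu(1)\ge\Delta/2$, this link forces at least half the regret in Theorem 1. For $d\ge2$ the exponent $\frac{d+1}{d+3}$ is at least $\frac35$. □

**Remark 1.** Shortening $x$ cannot increase $|\mu(x^\top\theta)|$, so (1) holds throughout the unit ball. The same proof therefore works when $\mathcal X$ is the whole ball. Our link is also convex on $[0,1]$, so this instance lies in the restricted class for which [1, Theorem 3] states an upper bound.

**Remark 2.** Theorem 1 also holds, with $\|\theta_*\|=\frac12$, under the printed condition $\mu(1)-\mu(1-z)\ge kz$. Halve the parameter and use the link $\nu(z)=\mu(2z)$ on $[-\frac12,\frac12]$, which leaves all rewards unchanged. Extend $\nu$ to a non-decreasing $C^1$ function on $[-1,1]$ with $\dot\nu\ge k$ on $[\frac12,1]$ and $\nu(1)-\nu(\frac12)\ge2k$. This link satisfies the printed condition.

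## 4 Upper bounds

For completeness we confirm that the exponent is tight. This section is not used in Section 3. The method is the standard one of discretizing the arms [13] and running UCB [14].

**Restrictions** As in [1, Section 4], the arm set is the unit ball and $\|\theta_*\|=1$. We do not need the symmetry and convexity of the link assumed there.

**Theorem 2.** *Under these restrictions, for every $T$ and $\delta\in(0,1)$ there is an algorithm such that, for every $\mu\in M_k$, with probability at least $1-\delta$,*

$$\mathrm{Reg}(T)\le C_d\Big(k+\sigma\sqrt{\log(2T/\delta)}\Big)\,T^{\frac{d+1}{d+3}},$$

*where $C_d$ depends only on $d$.*

*Proof.* Let $\rho=T^{-1/(d+3)}$ and take a maximal $\rho$-separated set of unit vectors, of size $K$. The open balls of radius $\rho/2$ around these points are disjoint and lie between the spheres of radii $1\pm\rho/2$. Comparing volumes gives $K\le2d(3/\rho)^{d-1}$. By maximality, one of the points has $x^\top\theta_*\ge1-\rho^2/2$, so its mean is within $k\rho^2/2$ of the optimum.

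Put $\ell=\log(2KT/\delta)$ and $w_n=\sigma\sqrt{2\ell/n}$. Play each point once, at a cost of at most $2k$ each. Afterwards play a point that maximizes its empirical mean plus $w_n$, where $n$ is its number of plays so far.

By the subgaussian tail bound and a union bound, with probability at least $1-\delta$ every empirical mean based on $n\le T$ plays is within $w_n$ of the true mean. On this event, a point chosen after $n$ earlier plays has mean within $2w_n$ of that of the best point. Using $\sum_{n\le N}n^{-1/2}\le2\sqrt N$ and Cauchy–Schwarz over the $K$ points,

$$\mathrm{Reg}(T)\le\tfrac12k\rho^2T+2kK+4\sigma\sqrt{2\ell KT}.$$

Substituting $\rho$ and the bound on $K$ gives the claim. □

## 5 Discussion

The lower bound of [1] needs only the size of a spherical cap and a pointwise inequality for Gaussian densities. A link of slope $k$ can hide a reward of order $ks^2$ in two opposite caps of total measure at most $s^{d-1}$. By Step 2, no algorithm earns more than a third of this reward on average while $T(ks^2)^2s^{d-1}\le1$, and this condition determines the exponent. The adaptivity of the algorithm is handled entirely by the order of integration in (2).

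We have not addressed the separate claims of [1] about particular estimators, namely Explore-then-Commit with the pseudo-MLE or with least squares. Theorem 2 reaches the matching rate with a different algorithm.
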